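# Performance Limits for Estimating the Risk or Distribution of Shrinkage Estimators under Nonnormal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal errors, Leeb and Pötscher (2006) showed that the risk of the James–Stein estimator and the distribution of the Lasso cannot be estimated uniformly consistently, with minimax error probabilities of at least 1/2 in the limit of small tolerances. We study these problems in fixed dimension $k$ for i.i.d. errors with an arbitrary known law having mean zero and identity covariance. The risk of the positive-part James–Stein estimator can be estimated uniformly consistently if and only if the Fisher information is infinite in every direction. Otherwise, the bound 1/2 improves to 1. For the conservatively tuned Lasso and almost every design, the threshold is instead a Hausdorff codimension $\kappa$ of the error law. If $\kappa<k$, the bound improves to at least $k/(k+1)$. If $\kappa>k$, the minimax error probability vanishes exponentially fast. Absolutely continuous laws have $\kappa=0$, and for them no null set of designs is excluded. In all these cases we identify the limit of the minimax error probability, for all but countably many tolerances. The critical case $\kappa=k$ remains open.

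## 1. INTRODUCTION

The risk and the distribution of a shrinkage estimator depend on the unknown parameter, so they must be estimated before they can be reported. Leeb and Pötscher (2006), henceforth LP, showed that in Gaussian models this cannot be done uniformly well. They treat the risk of the James–Stein estimator and the cumulative distribution functions (c.d.f.s) of the Lasso and of Hodges' estimator. A consistent estimator of any of these quantities misses its target by more than a small $\delta$ with worst-case probability tending to one. For arbitrary estimators, LP obtain lower bounds that equal or approach 1/2. Results of the same form for other procedures appear in Leeb and Pötscher (2008), Pötscher and Leeb (2009), and Pötscher and Schneider (2009).

The bounds in LP come from two parameter values whose distributions are contiguous or close in total variation. This method extends to smooth nonnormal models. However, it cannot give a minimax bound above 1/2, it says nothing about mutually singular distributions, and it does not show where the impossibility ends.

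We determine the limiting minimax error probability and show how it depends on the error law. For the James–Stein risk, impossibility is equivalent to finite Fisher information in some direction. For the c.d.f. of the Lasso, impossibility extends to all errors with a density and to some singular errors. Its boundary is set by the codimension $\kappa$ defined in (4) below. For example, with $k\ge2$ regressors, a generic design, and a nondiagonal limiting Gram matrix, there are three regimes:

| Error law | Minimax error probability as $n\to\infty$, then $\delta\to0$ |
|---|---|
| finite Fisher information | $1$ |
| infinite Fisher information, $\kappa<k$ | $1-1/N$, for an integer $k+1\le N\le2^k$ identified below |
| $\kappa>k$ | $0$ |

Several ingredients come from earlier work. Inverse Fisher information without regularity conditions, and its attainability, go back to Port and Stone (1974). The passage to a Gaussian limit is Le Cam's, and many-point bounds under zero–one loss occur in Zeytinoglu and Mintz (1984). The limit law of the Lasso is due to Knight and Fu (2000); see also Ewald and Schneider (2020). The use of mixtures in impossibility arguments is classical (Kraft, 1955; cf. Bertanha and Moreira, 2020). Our exact recovery argument adapts the almost sure injectivity of generic projections (Barański, Gutman, and Śpiewak, 2020; cf. Wu and Verdú, 2010).

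The main new tool, Lemma 3.4, produces indistinguishable mixtures whenever $\kappa<k$. Its proof combines averaging over subspaces, as in the Marstrand–Mattila slicing theorem (Mattila, 1995, Ch. 10), with averaging of entropy over scales, as in Hochman and Shmerkin (2012).

Section 2 contains the results for the three estimators, Section 3 contains the general bounds behind them, and Section 4 concludes. Proofs are in Appendixes A and B.

## 2. PERFORMANCE LIMITS FOR ESTIMATORS OF THE RISK OR DISTRIBUTION

Let $P_{n,\theta}$ be the law of

$$Y_i=X_i\theta+\varepsilon_i,\qquad 1\le i\le n,\quad\theta\in\mathbb R^k.\tag{1}$$

The $\varepsilon_i$ are i.i.d. with a known law $P$ on $\mathbb R^d$ having mean zero and covariance $I_d$. We consider two cases.

- In the *location model*, $d=k$ and $X_i=I_k$.
- In the *regression model*, $d=1$ and $X_i=x_i'$ for a nonrandom sequence such that $Q_n=n^{-1}\sum_{i\le n}x_ix_i'$ converges to a positive definite matrix $Q$. This implies $\max_{i\le n}\|x_i\|^2/n\to0$.

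For a real target $\varphi_n(\theta)$, $\delta>0$, and $0<\rho\le\infty$, put

$$M_n(\delta,\rho)=\inf_{\hat\varphi_n}\ \sup_{\|\theta\|<\rho n^{-1/2}}P_{n,\theta}\big(|\hat\varphi_n-\varphi_n(\theta)|>\delta\big),\qquad M_n(\delta)=M_n(\delta,\infty).\tag{2}$$

Estimators may be randomized. For a nonincreasing function $G$, we write $M_n(\delta)\rightsquigarrow G(\delta)$ if

$$G(\delta+)\le\liminf_nM_n(\delta)\le\limsup_nM_n(\delta)\le G(\delta-)\quad\text{for all }\delta>0.$$

This gives convergence for all but countably many $\delta$.

Two characteristics of $P$ will matter. Let $\mathcal H$ consist of all sums of a linear function and a function in $C_c^\infty(\mathbb R^d)$. The *inverse information* is the symmetric matrix $0\le\Sigma\le I_d$ given by

$$a'\Sigma a=\inf\{\operatorname{Var}\psi(\varepsilon_1):\psi\in\mathcal H,\ E\nabla\psi(\varepsilon_1)=a\}.\tag{3}$$

(The right side is a quadratic form; see the proof of Lemma 3.1.) The range of $\Sigma$ consists of those $v$ for which the directional Fisher information $\sup_\psi(Ev'\nabla\psi)^2/\operatorname{Var}\psi$ is finite. For $d=1$ we have $\Sigma=1/\mathcal I$, where $\mathcal I=\int f'^2/f$ if $P$ has an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise (Huber, 1981, Sect. 4.4).

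For $d=1$, the *codimension* of $P$ is

$$\kappa=\sup\{m-\dim_HA:\ m\ge1,\ A\subseteq\mathbb R^m\text{ Borel},\ P^m(A)>0\}\in[0,\infty],\tag{4}$$

where $P^m$ is the product measure and $\dim_H$ is Hausdorff dimension.

Finally, let $g:\mathbb R^k\to\mathbb R$ be bounded and let $\Gamma$ be nonnegative definite with range $V$. Based on one observation $Z\sim N(\nu,\Gamma)$, define

$$G(\delta;g,\Gamma)=\sup_{w\in V^\perp}\ \inf_{\hat g}\ \sup_{\nu\in w+V}\Pr{}_\nu\big(|\hat g(Z)-g(\nu)|>\delta\big).\tag{5}$$

For nonsingular $\Gamma$, this is the ordinary minimax error probability in a Gaussian shift model. For $\Gamma=0$, it is zero.

### 2.1. The Risk of the James–Stein Estimator

In the location model with $k\ge3$, let

$$\hat\theta_{JS}=\Big(1-\frac{k-2}{\max(n\|\bar Y\|^2,a)}\Big)\bar Y.$$

The choice $a=k-2$ gives the positive-part estimator, and $a=0$ gives the original one. The target is $R_n(\theta)=nE_{n,\theta}\|\hat\theta_{JS}-\theta\|^2$. For normal errors it equals $r(n^{1/2}\|\theta\|)$, where $r$ is continuous and increases strictly to $k$.

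**THEOREM 2.1.** *Let $a=k-2$ and let $P$ be arbitrary, or let $a=0$ and let $P$ have a bounded density.*

*(i) We have $M_n(\delta)\rightsquigarrow G(\delta;r(\|\cdot\|),\Sigma)$.*

*(ii) Suppose $\Sigma\neq0$, with largest eigenvalue $\sigma^2$. For all $\delta>0$ and $0<\rho<\infty$,*

$$\liminf_{n\to\infty}M_n(\delta,\rho)\ \ge\ 1-\Big(1+\frac{\rho}{\sigma\sqrt{2\pi}}\Big)\frac{2\delta}{r(\rho)-r(0)}.\tag{6}$$

*Moreover, if $\delta<r(\rho)-r(0)$, the supremum in (2) tends to one for every estimator that is consistent at $\theta=0$.*

*(iii) Suppose $\Sigma=0$. Then some estimator of $R_n(\theta)$ is consistent uniformly over $\mathbb R^k$.*

For normal errors, the minimax bound in Theorem 2.1 of LP tends to 1/2 as $\delta\to0$, whereas (6) tends to one. The order $\delta$ of the remainder is correct, as guessing at random among $O(1/\delta)$ values shows. Part (iii) applies, for instance, to errors that are uniform on a cube.

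### 2.2. The Distribution of the Lasso

In the regression model, let $\hat\theta_L$ minimize $\sum_i(Y_i-x_i'\theta)^2+\lambda_n\|\theta\|_1$, where $n^{-1/2}\lambda_n\to\lambda\in(0,\infty)$. Fix $t\in\mathbb R^k$. The target is

$$F_{n,\theta}(t)=P_{n,\theta}\big(n^{1/2}(\hat\theta_L-\theta)\le t\big),$$

with the inequality read coordinatewise. For $W\sim N(0,Q)$, put

$$T(\nu)=\arg\min_u\{-2u'W+u'Qu+\lambda\|u+\nu\|_1\},\qquad g(\nu)=\Pr(T(\nu)\le t).\tag{7}$$

The orthants

$$O_J=\{\nu:\ \nu_j+t_j\ge0\text{ if and only if }j\in J\},\qquad J\subseteq\{1,\dots,k\},$$

partition $\mathbb R^k$. By Lemma A.1, the restriction of $g$ to $O_J$ has a Lipschitz extension $g_J$ to the closure $\bar O_J$. The limit values of $g$ at $\nu$ thus form the finite set

$$\mathcal C(\nu)=\{g_J(\nu):\nu\in\bar O_J\}.$$

Let $N(\delta,\rho)$ be the largest $m$ such that, for some $\|\nu\|<\rho$, the set $\mathcal C(\nu)$ contains $m$ numbers that are pairwise more than $2\delta$ apart. Put $N(\delta)=N(\delta,\infty)$. These integers do not depend on $P$. Lemma A.1 gives

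$$k+1\le N(\delta,\rho)\le2^k\qquad\text{if }\rho>\|t\|\text{ and }\delta\text{ is small enough}.\tag{8}$$

Given $P$ and $k$, Lemmas 3.4 and 3.5 exclude certain Lebesgue null sets of $m\times k$ matrices. We call the design *generic* if no block of consecutive rows $x_i'$ lies in one of these sets. Almost every realization of i.i.d. regressors with a density and finite second moments is generic and satisfies our assumption on $Q_n$.

**THEOREM 2.2.** *Suppose that $P$ is absolutely continuous, or that $\kappa<k$ and the design is generic. Then, for every $\delta>0$ and $0<\rho\le\infty$,*

$$M_n(\delta,\rho)\ge1-1/N(\delta,\rho)\qquad\text{for all sufficiently large }n.\tag{9}$$

*If $\rho>\|t\|$ and $\delta$ is small enough, this bound is at least $k/(k+1)$.*

**THEOREM 2.3.**

*(i) Suppose $\mathcal I<\infty$. Then $M_n(\delta)\rightsquigarrow G(\delta;g,(\mathcal IQ)^{-1})$. If $Q$ is diagonal, then $M_n(\delta)\rightsquigarrow1-1/N(\delta)$. If $Q$ is not diagonal and $\rho>\|t\|$, there is a constant $C$ such that $\liminf_nM_n(\delta,\rho)\ge1-C\delta$ for all $\delta>0$.*

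*(ii) Suppose $\mathcal I=\infty$ and the assumption of Theorem 2.2 holds. Then $M_n(\delta)\rightsquigarrow1-1/N(\delta)$ for every $Q$. If no coordinate of $t$ is zero, then for each $\delta$ the upper bound $1-1/N(\delta-)$ is achieved by an estimator that is consistent at every $\theta$.*

*(iii) Suppose $\kappa>k$ and the design is generic. Then there are constants $c,C>0$ and an estimator $\hat F_n$ of the whole c.d.f. such that*

$$\sup_{\theta\in\mathbb R^k}P_{n,\theta}(\hat F_n\ne F_{n,\theta})\le Ce^{-cn}.$$

Part (ii) separates the two conclusions of LP. Uniform consistency remains impossible, but a consistent estimator need not have worst-case error probability tending to one.

The following remarks are proved at the end of Appendix A.

**Remark 2.1 (Laws with a local dimension).** Suppose that $\alpha(e)=\lim_{h\downarrow0}\log P([e-h,e+h])/\log h$ exists for $P$-almost every $e$. This holds for discrete laws, absolutely continuous laws, and the Cantor law, among others. Then $\kappa=0$ if $\alpha=1$ almost everywhere, and $\kappa=\infty$ otherwise. For such laws and generic designs, $F_{n,\theta}(t)$ can therefore be estimated uniformly consistently *if and only if* $P(\alpha<1)>0$.

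**Remark 2.2 (Singular errors).** There are singular laws with $\kappa=0$. For these, $P_{n,\theta}$ and $P_{n,\vartheta}$ are mutually singular for almost every $\vartheta$, and yet (9) holds for generic designs. Furthermore, every value $\kappa\in(0,\infty)$ occurs. The same error law can thus permit uniform consistency with $k$ regressors and preclude it with $k+1$.

**Remark 2.3 (Genericity).** Theorem 2.3(iii) is false without a condition on the design. Let $k=1$ and $x_i\equiv1$. Let $P$ be the standardized law of a number whose binary digits are i.i.d. Bernoulli$(p)$, with $0<p<1$ and $p\ne1/2$. Then $\kappa=\infty$, but $M_n(\delta)\ge1/2$ for large $n$ whenever $N(\delta)=2$.

### 2.3. The Distribution of Hodges' Estimator

In the regression model with $k=1$, let $\hat\theta_H=\hat\theta_{LS}\mathbf 1(n^{1/2}|\hat\theta_{LS}|>c_n)$, where $\hat\theta_{LS}$ is the least squares estimator and $c_n\to\infty$. The target is $P_{n,\theta}(n^{1/2}(\hat\theta_H-\theta)\le t)$.

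**THEOREM 2.4.** *Let $|t|<\rho<\infty$ and $0<\delta<1/2$. If $P$ is absolutely continuous, or if $\kappa<1$ and the design is generic, then $M_n(\delta,\rho)=1/2$ for all sufficiently large $n$. If $\kappa>1$ and the design is generic, then $M_n(\delta)\to0$ exponentially fast.*

## 3. GENERAL LOWER AND UPPER RISK BOUNDS

This section concerns general targets in (1). Put $\Gamma=\Sigma$ in the location model and $\Gamma=\Sigma Q^{-1}$ in the regression model. Let $V$ be the range of $\Gamma$ and $\Gamma^+$ its Moore–Penrose inverse. The first lemma is essentially classical; we prove it in the form needed here.

**LEMMA 3.1.** *(i) There is an estimator $\tilde\theta_n$ such that the law of $n^{1/2}(\tilde\theta_n-\theta)$ is free of $\theta$ and converges weakly to $N(0,\Gamma)$.*

*(ii) For each $w\in\mathbb R^k$, the experiments $(P_{n,(w+v)/\sqrt n}:v\in V)$ are locally asymptotically normal with information form $v'\Gamma^+v$.*

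**LEMMA 3.2.** *Suppose $\sup_\theta|\varphi_n(\theta)-g(n^{1/2}\theta)|\to0$ for a bounded function $g$.*

*(i) If $\Gamma$ is nonsingular or $g$ is uniformly continuous, then $M_n(\delta)\rightsquigarrow G(\delta;g,\Gamma)$.*

*(ii) Suppose $v\in V$ and $g$ is continuous on a segment $[w,w+v]\subseteq\{\|\nu\|<\rho\}$. If $\Delta=|g(w+v)-g(w)|>0$, then*

$$\liminf_nM_n(\delta,\rho)\ge1-\Big(1+\sqrt{v'\Gamma^+v/(2\pi)}\Big)\frac{2\delta}{\Delta}.$$

For $\Gamma=0$ these lower bounds are empty, and we must look at smaller scales with $n$ fixed. For the rest of this section, consider the regression model, and let $X$ be the $n\times k$ design matrix.

For an axis-parallel cube $D\subset\mathbb R^k$, let $P_D$ be the mixture of the $P_{n,\theta}$ with $\theta$ uniform on $D$. Split a cube $D$ of side $2h$ into its $2^k$ subcubes $D'$ of side $h$, and put

$$\tau(h)=\sum_{D'}\|P_{D'}-P_D\|_{TV}.$$

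By translation invariance, $\tau(h)$ does not depend on the position of $D$. Call the experiment *flat* if $\liminf_{h\downarrow0}\tau(h)=0$.

**LEMMA 3.3.** *Let the experiment be flat and let $U$ be a neighborhood of $\theta_0$. Let $U_1,\dots,U_m$ be the intersections of $U$ with $m$ distinct open orthants having vertex $\theta_0$. Suppose $|\varphi(\theta)-\varphi(\vartheta)|>2\delta$ whenever $\theta$ and $\vartheta$ lie in different sets $U_i$. Then*

$$\inf_{\hat\varphi}\sup_{\theta\in U}P_{n,\theta}(|\hat\varphi-\varphi(\theta)|>\delta)\ge1-1/m.$$

**LEMMA 3.4.** *If $P$ is absolutely continuous, the experiment is flat for every $X$. If $\kappa<k<n$, it is flat for Lebesgue almost every $X$.*

**LEMMA 3.5.** *If $\kappa>k$, there are $m>k$, $p\in(0,1]$, and a Lebesgue null set of $m\times k$ matrices with the following property. If no block of $m$ consecutive rows of $X$ lies in this set and $n\ge m$, some estimator $\check\theta_n$ satisfies*

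$$\sup_\theta P_{n,\theta}(\check\theta_n\neq\theta)\le(1-p)^{\lfloor n/m\rfloor}.$$

## 4. CONCLUSION

The impossibility results for the risk and for the c.d.f. have different causes. The James–Stein risk becomes estimable once $\theta$ can be located to within $o(n^{-1/2})$. The c.d.f. of the Lasso jumps as a function of $\theta$, and a faster rate does not remove this obstacle.

Our lower bounds remain valid in any model with unknown error law that contains the given $P$. The upper bounds use knowledge of $P$. We have not settled the case $\kappa=k$. For errors that are not absolutely continuous, we also have no classification for nongeneric designs, and designs with an intercept may be nongeneric.

## APPENDIX A: Proofs for Section 2

In both appendixes, $C$ denotes finite constants that may change from line to line, and $B(y,h)$ is a closed ball. We use the following description of dimension (Falconer, 1997, Prop. 10.2). For a probability measure $\mu$ on $\mathbb R^m$,

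$$\inf\{\dim_HA:\mu(A)>0\}=\operatorname*{ess\,inf}_{y\sim\mu}\ \liminf_{h\downarrow0}\frac{\log\mu(B(y,h))}{\log h}.\tag{A.1}$$

As usual, the balls may be replaced by cubes centered at $y$ or by the dyadic cubes containing $y$.

**Proof of Theorem 2.1.** By Stein's identity, $r(s)=Eu(\chi^2_k(s^2))$, where $u(x)=x-k$ for $x<a$ and $u(x)=k-(k-2)^2/x$ for $x>a$. For both values of $a$, the function $u$ is strictly increasing. This gives the stated properties of $r$. In particular, $r(\|\cdot\|)$ is bounded and uniformly continuous.

Put $\xi_n=n^{-1/2}\sum_i\varepsilon_i$, $\nu=n^{1/2}\theta$, and $\gamma_a(z)=-(k-2)z/\max(\|z\|^2,a)$. Then $R_n(\theta)^{1/2}$ is the $L^2$ norm of $\xi_n+\gamma_a(\xi_n+\nu)$. By the central limit theorem and convergence of second moments, we can couple $\xi_n$ with $\xi\sim N(0,I_k)$ so that $\xi_n\to\xi$ in $L^2$. For any $a>0$, the map $\gamma_a$ is bounded and Lipschitz. Hence

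$$\sup_\theta|R_n(\theta)-r(n^{1/2}\|\theta\|)|\to0.\tag{A.2}$$

If $P$ has a bounded density, the densities of $\xi_n$ converge uniformly to that of $\xi$ (Bhattacharya and Ranga Rao, 1976, Thm. 19.1) and so are uniformly bounded. Then

$$\sup_{n,\nu}E\|(\gamma_0-\gamma_a)(\xi_n+\nu)\|^2\le C\int_{\|z\|^2<a}\|z\|^{-2}dz\to0\quad\text{as }a\downarrow0,$$

and the same holds for $\xi$. This extends (A.2) to $a=0$.

Part (i) now follows from Lemma 3.2(i). For (ii), let $v$ be an eigenvector of $\Sigma$ with eigenvalue $\sigma^2$ and length $s<\rho$. Apply Lemma 3.2(ii) with $w=0$ and let $s\uparrow\rho$ to obtain (6).

An estimator that is consistent at zero converges in probability to $r(0)$ under $P_{n,0}$. By the contiguity implied by Lemma 3.1(ii), it does so under $P_{n,v/\sqrt n}$ as well. The target there converges to $r(s)$, and $r(s)-r(0)>\delta$ for $s$ close to $\rho$. This completes (ii).

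For (iii), use the estimator $r(n^{1/2}\|\tilde\theta_n\|)$ together with Lemma 3.1(i), (A.2), and uniform continuity. ∎

**LEMMA A.1.** *The function $g$ in (7) has the following properties.*

*(i) It is Lipschitz on each $O_J$.*

*(ii) $\sup_\theta|F_{n,\theta}(t)-g(n^{1/2}\theta)|\to0$.*

*(iii) The set $\mathcal C(-t)$ has at least $k+1$ elements.*

*(iv) If $Q$ is diagonal, $g$ is constant on each $O_J$. Otherwise, for some $j$, it is nonconstant on every nondegenerate segment in $O_{\{j\}}$ parallel to the $j$th axis.*

**Proof.** Write $T=T(\nu)$ and $z=(2/\lambda)(W-QT)$. The minimizer is characterized by the condition that $z$ is a subgradient of $\|\cdot\|_1$ at $T+\nu$.

Fix the sign vector of $T+\nu$, with support $A$. On the corresponding event, $T_{A^c}=-\nu_{A^c}$, and $T_A$ equals $Q_{AA}^{-1}W_A$ plus a constant. Hence $T_j$ for $j\in A$, and $z_j$ for $j\notin A$, agree there with normal variables whose variances are positive and free of $\nu$. Summing over sign vectors gives, for all $j$, all $\nu$, and all intervals $K$,

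$$\Pr(T_j\in K,\ T_j\ne-\nu_j)+\Pr(z_j\in K,\ T_j=-\nu_j)\le C|K|.\tag{A.3}$$

(i) The vector $S=T+\nu$ is a fixed function of $\nu+Q^{-1}W\sim N(\nu,Q^{-1})$. Its law is therefore Lipschitz in $\nu$ in total variation. Also, $g(\nu)=\Pr_\nu(S\le t+\nu)$. If $\nu,\bar\nu\in O_J$, the left-open, right-closed interval between $t_j+\nu_j$ and $t_j+\bar\nu_j$ does not contain zero. By (A.3), $S_j$ falls in it with probability at most $C|\nu_j-\bar\nu_j|$. The claim follows.

(ii) With $\nu=n^{1/2}\theta$, the vector $T_n=n^{1/2}(\hat\theta_L-\theta)$ is given by (7) with $W_n=n^{-1/2}\sum x_i\varepsilon_i$, $Q_n$, and $n^{-1/2}\lambda_n$ in place of $W$, $Q$, and $\lambda$. Define $z_n$ accordingly. By the Lindeberg and Skorokhod theorems, we may assume $W_n\to W$ almost surely.

Subgradients lie in $[-1,1]^k$, so almost surely $T_n$ is bounded uniformly in $\nu$ and in large $n$. Consequently,

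$$z_n-z=e_n-(2/\lambda)Q(T_n-T),\qquad\text{where }\sup_\nu\|e_n\|\to0\text{ almost surely}.$$

Monotonicity of subgradients gives $(z_n-z)'(T_n-T)\ge0$, and hence $\|T_n-T\|\le C\|e_n\|$. Thus

$$\Delta_n=\sup_\nu(\|T_n-T\|+\|z_n-z\|)\to0\quad\text{almost surely}.$$

Suppose $\Delta_n\le\eta$ and $\mathbf 1(T_{n,j}\le t_j)\ne\mathbf 1(T_j\le t_j)$. If $T_j\ne-\nu_j$, we use $|T_j-t_j|\le\eta$. If $T_j=-\nu_j$, then $T_{n,j}\ne-\nu_j$, so $|z_{n,j}|=1$ and $1-\eta\le|z_j|\le1$. By (A.3), the supremum in (ii) is at most $\Pr(\Delta_n>\eta)+C\eta$. Let $n\to\infty$ and then $\eta\to0$.

(iii) Approaching $-t$ from within $O_J$ and using continuity in total variation, we obtain

$$g_J(-t)=\Pr{}_{-t}(S_j\le0\text{ for }j\in J,\ S_j<0\text{ for }j\notin J).$$

Adding an index $j$ to $J$ increases this value by at least $\Pr_{-t}(S_j=0,\ S_i<0\text{ for }i\ne j)$. The latter event contains all $W=Q(S+t)+\lambda z/2$ with $S_j=0$, $|z_j|<1$, and $S_i<0$, $z_i=-1$ for $i\ne j$. These $W$ form a nonempty open set, because the affine map $(S_{-j},z_j)\mapsto W$ is invertible. So $g_J(-t)$ increases strictly along a chain of $k+1$ sets $J$.

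(iv) For diagonal $Q$, direct calculation gives $g=\prod_j\Phi(Q_{jj}^{1/2}t_j\pm\lambda Q_{jj}^{-1/2}/2)$ on $O_J$, with the plus sign exactly for $j\in J$.

Otherwise, put $\Omega=Q^{-1}$ and choose $j$ with $\beta=(\Omega_{ij}/\Omega_{jj})_{i\neq j}\ne0$. Let $\nu\in O_{\{j\}}$ with $b=-\nu_j<t_j$. Let $T^\circ$ be the minimizer in (7) when $|u_i+\nu_i|$ is replaced by $-(u_i+\nu_i)$ for all $i\ne j$. If either $T$ or $T^\circ$ is at most $t$, it satisfies the first-order conditions of both problems. Hence $g(\nu)=\Pr(T^\circ\le t)$.

Let $\iota$ have $j$th coordinate zero and all other coordinates one. Put $Z=\Omega(W+\lambda\iota/2)$ and $c=\lambda\Omega_{jj}/2$. The first-order conditions give

$$T_j^\circ=\operatorname{median}(Z_j-c,\ b,\ Z_j+c),\qquad T^\circ_{-j}=R+\beta T^\circ_j,$$

where $R=Z_{-j}-\beta Z_j$ is nondegenerate normal and independent of $Z_j$. With $H(u)=\Pr(R+\beta u\le t_{-j})$, it follows that

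$$g(\nu)=E[\mathbf 1(Z_j\le t_j+c)H(T_j^\circ)],\qquad\frac{\partial g}{\partial b}=H'(b)\Pr(|Z_j-b|<c).$$

The function $H$ is real analytic and positive. It tends to zero at one end of the line, because $\beta\ne0$. Therefore $H'$ has only isolated zeros, which proves the claim. ∎

**Proof of Theorem 2.2.** Let $m=N(\delta,\rho)$. Choose $\|\nu_0\|<\rho$ and $J_1,\dots,J_m$ such that $\nu_0\in\bar O_{J_i}$ and the values $g_{J_i}(\nu_0)$ are pairwise more than $2\delta$ apart. The set $O_{J_i}$ contains the open orthant with vertex $\nu_0$ whose signs are positive exactly on $J_i$. By Lemma A.1(i) and (ii), for large $n$ the separation assumption of Lemma 3.3 holds on a small neighborhood of $\theta_0=n^{-1/2}\nu_0$. Lemma 3.4 supplies flatness, so (9) follows. The last claim follows from Lemma A.1(iii). ∎

**Proof of Theorem 2.3.** Fix $\delta'<\delta$ with $N(\delta')=N(\delta-)$. Split any set $\mathcal C(\nu)$ into groups by repeatedly removing its smallest element together with all elements exceeding it by at most $2\delta'$. The group minima are more than $2\delta'$ apart, so there are at most $N(\delta')$ groups. By a *guess from* $\mathcal C(\nu)$ we mean the midrange of a uniformly chosen group. It lies within $\delta'$ of any specified element of $\mathcal C(\nu)$ with probability at least $1/N(\delta')$.

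(i) The first claim follows from Lemmas 3.2(i) and A.1(ii). If $Q$ is diagonal, $\mathcal C(-t)$ is the whole range of $g$, and a guess from it gives the upper bound. Theorem 2.2 gives the lower bound, because finite information implies absolute continuity. If $Q$ is not diagonal, apply Lemma 3.2(ii) to a segment from Lemma A.1(iv) close to $-t$.

(ii) Theorem 2.2 gives the lower bound. For the upper bound, put $\nu=n^{1/2}\theta$ and $\tilde\nu=n^{1/2}\tilde\theta_n$. Since $\Gamma=0$, there are $\eta_n\downarrow0$ such that $\|\tilde\nu-\nu\|_\infty\le\eta_n$ with probability tending to one, uniformly in $\theta$. Set $\nu_j^*=-t_j$ if $|\tilde\nu_j+t_j|\le\eta_n$, and $\nu_j^*=\tilde\nu_j$ otherwise. Our estimator is a guess from $\mathcal C(\nu^*)$.

If $\nu\in O_J$ and $\|\tilde\nu-\nu\|_\infty\le\eta_n$, then $\nu^*\in\bar O_J$ and $\|\nu^*-\nu\|_\infty\le2\eta_n$. By Lemma A.1(i) and (ii), the element $g_J(\nu^*)$ of $\mathcal C(\nu^*)$ is then within $o(1)$ of $F_{n,\theta}(t)$, uniformly in $\theta$. The worst-case error probability is therefore at most $1-1/N(\delta-)+o(1)$.

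If no $t_j$ vanishes and $\theta$ is fixed, every $|\nu_j+t_j|$ is eventually bounded away from zero. With probability tending to one, $\nu^*=\tilde\nu$ then lies in the interior of the orthant containing $\nu$, and the estimator equals $g(\tilde\nu)$. Hence it is consistent.

(iii) Take $\hat F_n=F_{n,\check\theta_n}$ and apply Lemma 3.5. ∎

**Proof of Theorem 2.4.** Uniformly in $|\theta|<\rho n^{-1/2}$, we have $P_{n,\theta}(\hat\theta_H=0)\to1$. On this set the target is therefore uniformly within $o(1)$ of $\mathbf 1(n^{1/2}\theta\ge-t)$. Lemmas 3.3 and 3.4, applied at $\theta_0=-n^{-1/2}t$ with $m=2$, give $M_n(\delta,\rho)\ge1/2$ for large $n$. Choosing 0 or 1 by a fair coin gives the reverse inequality. The last claim follows from Lemma 3.5. ∎

**Proof of Remark 2.1.** We have $\alpha\le1$ almost everywhere, and the local dimension of $P^m$ at $(e_1,\dots,e_m)$ is $\sum_i\alpha(e_i)$. By (A.1), $\kappa=\sup_m m(1-\operatorname{ess\,inf}\alpha)$. Now apply Theorems 2.2 and 2.3(iii). ∎

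**Proof of Remark 2.2.** Standardization does not affect $\kappa$, so we construct laws on $[0,1]$.

First take independent binary digits with success probabilities $1/2+1/(4\sqrt j)$. The resulting law is singular by Kakutani's theorem. A dyadic interval of length $2^{-l}$ has mass at most $2^{-l}e^{\sqrt l}$, so $\kappa=0$. If $P$ is carried by a Lebesgue null set $A$, then $\int P(A+h)\,dh=0$. This gives the mutual singularity as soon as some $x_i\neq0$.

Next fix $\beta\in(0,1)$ and an integer $q\ge1$, and put $L_j=2^{j^2}$. Start with fair digits. Independently for each sufficiently large $j$, with probability $p_j=j^{-1/q}$, replace all digits in the block $((1-\beta)L_j,L_j]$ by zero. Let $\xi_j$ indicate this replacement, and let $b_j(l)$ count the positions of block $j$ that are at most $l$. The dyadic interval of length $2^{-l}$ containing the sampled point has mass

$$2^{-l}\prod_j\big(1-p_j+p_j2^{b_j(l)}\mathbf 1\{\text{these }b_j(l)\text{ digits vanish}\}\big).$$

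Let $j$ be the last block begun by position $l$. Almost surely, the base-2 logarithm of the product is $\xi_jb_j(l)+o(l)$. Indeed, earlier blocks have total length $o(l)$, and by Borel–Cantelli an unreplaced block $j$ eventually starts with at most $j$ zeros. Also, $b_j(l)/l\le\beta+o(1)$, with asymptotic equality at $l=L_j$.

Among $m\ge q$ independent copies, $q$ simultaneous replacements occur infinitely often, and $q+1$ occur only finitely often. By (A.1), $\kappa=q\beta$. ∎

**Proof of Remark 2.3.** The local dimension is the binary entropy of $p$, which is less than one. So $\kappa=\infty$.

Let $s$ be the standard deviation before standardization. Put $\theta_0=-n^{-1/2}t$ and $\theta_j=\theta_0-2^{-j}/s$. Under $P_{n,\theta_0}$, extend the digits of each error to a two-sided i.i.d. sequence. Let $r_{ij}$ be the length of the run of ones ending at digit $j$ of error $i$. The sequence

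$$\Lambda_j=\prod_{i\le n}\big(p/(1-p)\big)^{1-r_{ij}}$$

is stationary and ergodic with mean one. Adding $2^{-j}$ turns the digits $01^r$ ending at position $j$ into $10^r$. Hence the absolutely continuous part of $P_{n,\theta_j}$ with respect to $P_{n,\theta_0}$ has density $\Lambda_j\mathbf 1(\max_ir_{ij}<j)$. This differs from $\Lambda_j$ by at most $n(1-p)^j$ in $L^1$.

By the mean ergodic theorem, $m^{-1}\sum_{j=1}^mP_{n,\theta_j}\to P_{n,\theta_0}$ in total variation. Every test of $\theta=\theta_0$ against $\theta<\theta_0$ thus has worst-case error probability at least 1/2. If $N(\delta)=2$ and $n$ is large, Lemma A.1 shows that the targets under these hypotheses are more than $2\delta$ apart. The claim follows. ∎

## APPENDIX B: Proofs for Section 3

**Proof of Lemma 3.1.** The right side of (3) is the squared $L^2(P)$ distance of $e\mapsto a'e$ from the linear space $\{\psi-E\psi:\psi\in\mathcal H,\ E\nabla\psi=0\}$. It is therefore a quadratic form. By approximating the projections of the coordinate functions, we obtain maps $\Psi:\mathbb R^d\to\mathbb R^d$ with bounded first and second derivatives, $E\Psi=0$, expected Jacobian $I_d$, and covariance arbitrarily close to $\Sigma$.

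(i) For such a map, define the one-step estimator

$$\theta_n^\Psi=\hat\theta_{LS}+\Big(\sum_iX_i'X_i\Big)^{-1}\sum_iX_i'\Psi(Y_i-X_i\hat\theta_{LS}).$$

The law of $\theta_n^\Psi-\theta$ is free of $\theta$. Expand $\Psi$ around $\varepsilon_i$, and use $\hat\theta_{LS}-\theta=O_p(n^{-1/2})$ and $\max_i\|X_i\|^2/n\to0$. This gives

$$n^{1/2}(\theta_n^\Psi-\theta)=\Big(n^{-1}\sum_iX_i'X_i\Big)^{-1}n^{-1/2}\sum_iX_i'\Psi(\varepsilon_i)+o_p(1).$$

The limit is centered normal, with covariance arbitrarily close to $\Gamma$. A diagonal sequence of these estimators proves (i).

(ii) Let $v$ lie in the range of $\Sigma$. By (3) and the Cauchy–Schwarz inequality,

$$(Ev'\nabla\psi)^2\le(v'\Sigma^+v)\operatorname{Var}\psi\qquad\text{for all }\psi\in\mathcal H.$$

The constant is best possible, as the choice $a=\Sigma^+v$ in (3) shows. The Riesz theorem yields centered functions $s_v$, linear in $v$, with $Es_v^2=v'\Sigma^+v$ and $Es_v\psi=Ev'\nabla\psi$.

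For $v\ne0$, choose linear coordinates $(y,w)$ in which $v$ is the first unit vector. Let $P_w$ be the conditional law of $y$ given $w$. Apply the last identity to products $\psi_1(y)\psi_2(w)$, with $\psi_1$ in a countable $C^1$-dense family of test functions. This shows that, for almost every $w$, the distributional derivative of $P_w$ is $-s_v(\cdot,w)P_w$. Hence $P_w$ has an absolutely continuous density $f_w$ with finite information $\mathcal I_w=\int s_v^2\,dP_w$.

It follows that $\sqrt{f_w}$ has derivative $-s_v\sqrt{f_w}/2$ in $L^2$, and its difference quotients have squared norm at most $\mathcal I_w/4$. Dominated convergence in $w$ shows that the translates of $P$ along $v$ are differentiable in quadratic mean with score $s_v$. This implies local asymptotic normality in the location model (van der Vaart, 1998, Thm. 7.2). It does so in the regression model as well, because $\max_i\|x_i\|^2/n\to0$ (Hájek and Šidák, 1967, Sect. VI.2). By translation invariance, the base point is immaterial. ∎

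**Proof of Lemma 3.2.** Let $K\subseteq(w+V)\cap\{\|\nu\|<\rho\}$ be nonempty, and let $\delta'>\delta$. We first show that

$$\liminf_nM_n(\delta,\rho)\ge\inf_{\hat g}\sup_{\nu\in K}\Pr{}_\nu(|\hat g(Z)-g(\nu)|>\delta').\tag{B.1}$$

Take estimators within $1/n$ of the infimum in (2), along a subsequence attaining the limit inferior. Truncate them to $[\inf g,\sup g]$. By Lemma 3.1(ii), Prohorov's theorem, and Le Cam's third lemma, they converge in law under every $\nu\in w+V$ along a further subsequence. By the asymptotic representation theorem, the limit laws are those of one randomized estimator based on $Z\sim N(\nu,\Gamma)$ (van der Vaart, 1998, Thms. 9.3 and 9.4). The portmanteau theorem, applied to the open sets $\{a:|a-g(\nu)|>\delta'\}$, gives (B.1).

(i) The lower bound follows from (B.1). For the upper bound, fix $\delta'<\delta$ and $\eta>0$. Let $\Pi$ be the orthogonal projection onto $V$, and put $Z_n=n^{1/2}\tilde\theta_n$ and $\nu=n^{1/2}\theta$.

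Obtain $Z_n'$ by adding independent $N(0,b_n^2\Pi)$ noise to $\Pi Z_n$. If $b_n\downarrow0$ slowly enough, Scheffé's lemma shows that the law of $Z_n'-\Pi\nu$ converges to $N(0,\Gamma)$ in total variation. This law is free of $\nu$.

In orthonormal coordinates on $V^\perp$, define the random rounding $[y]=\eta\lfloor y/\eta+U\rfloor$, where $U$ is independent and uniform on the unit cube. It satisfies $\Pr([y]\ne[\bar y])\le\|y-\bar y\|_1/\eta$. For each grid point $w$, choose $\hat g_w$ whose error probability at tolerance $\delta'$ is at most $G(\delta';g,\Gamma)+\eta$ throughout $w+V$. Use the estimator $\hat g_{\hat w}(\hat w+Z_n')$, where $\hat w=[Z_n-\Pi Z_n]$.

With probability tending to one uniformly in $\nu$, the point $\hat w$ equals $w_\nu=[\nu-\Pi\nu]$, which is independent of $Z_n'$. So the estimator misses $g(w_\nu+\Pi\nu)$ by more than $\delta'$ with probability at most $G(\delta';g,\Gamma)+\eta+o(1)$.

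If $\Gamma$ is nonsingular, then $w_\nu+\Pi\nu=\nu$. Otherwise these points are at most $\eta\sqrt k$ apart, and uniform continuity makes their $g$-values differ by less than $(\delta-\delta')/2$ for small $\eta$. Let $n\to\infty$, then $\eta\to0$, and then $\delta'\uparrow\delta$.

(ii) Put $m=\lceil\Delta/(2\delta)\rceil$. For some $\delta'>\delta$, the segment contains $m$ points whose $g$-values are pairwise more than $2\delta'$ apart. With $L^2=v'\Gamma^+v$, the Gaussian experiment on the segment reduces by sufficiency to $\{N(s,1):0\le s\le L\}$. The $m$ success events are disjoint. With $\phi$ the standard normal density, their probabilities under the respective parameters therefore sum to at most

$$\int\sup_{0\le s\le L}\phi(y-s)\,dy=1+L/\sqrt{2\pi}.$$

Divide by $m$ and apply (B.1). ∎

**Proof of Lemma 3.3.** Put $A_i=\bigcup_{\theta\in U_i}[\varphi(\theta)-\delta,\varphi(\theta)+\delta]$. These sets are disjoint. They are Borel, being unions of nondegenerate intervals. Suppose $\hat\varphi$ has success probability at least $b$ throughout $U$. Let $D\subseteq U$ be a cube of side $2h$ centered at $\theta_0$, and let $D_i'$ be its subcube in the $i$th orthant. Then

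$$mb\le\sum_{i=1}^mP_{D_i'}(\hat\varphi\in A_i)\le\sum_{i=1}^mP_D(\hat\varphi\in A_i)+\tau(h)\le1+\tau(h).$$

Flatness gives $b\le1/m$. ∎

**Proof of Lemma 3.4.** The first claim follows from continuity of translation in $L^1$.

Suppose $\kappa<k<n$ and put $\mu=P^n$. Let $X$ have i.i.d. standard normal entries, let $\theta$ be uniform on $D_0=[0,1)^k$, and let $\varepsilon\sim\mu$, all independent. Put $Y=X\theta+\varepsilon$, and let $D_j$ be the dyadic cube of side $2^{-j}$ containing $\theta$. We show that, given $X$, the information in $Y$ about $D_j$ is $o(j)$ on average. Throughout, $n$ is fixed.

*Step 1: Growth of local densities.* Put $a_l=2^{ln}\mu(B(\varepsilon,2^{-l}))$ and fix $\kappa'\in(\kappa,k)$. By (4) and (A.1), there is an almost surely finite random variable $A_0$ with

$$a_l\le A_02^{\kappa'l}\quad\text{for all }l\ge0.\tag{B.2}$$

We also claim that, for every fixed $b>0$,

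$$j^{-1}\max_{l\le bj}\log^+a_l\to0\quad\text{in probability}.\tag{B.3}$$

To see this, put $u_l(e)=2^lP([e-2^{-l},e+2^{-l}])$. Suppose $l^{-1}\log^+u_l(\varepsilon_1)$ does not tend to zero in probability. Then, for some $\eta>0$, we have $P(u_l\ge2^{\eta l})\ge\eta$ for infinitely many $l$. For each $m$, with probability at least $\eta^m$, all of $m$ independent errors then satisfy $u_l\ge2^{\eta l}$ simultaneously for infinitely many $l$. By (A.1), $\kappa\ge m\eta$ for every $m$, a contradiction.

Since $a_l\le\prod_{i\le n}u_l(\varepsilon_i)$, it follows that $l^{-1}\log^+a_l\to0$ in probability. Moreover, $a_{l+i}\le2^{in}a_l$. So, for any $\eta>0$, the maximum in (B.3) exceeds the maximum over multiples of $\lceil\eta j\rceil$ by at most $n\lceil\eta j\rceil\log2$. The number of these multiples is bounded in $j$. Letting $j\to\infty$ and then $\eta\to0$ proves (B.3).

*Step 2: A potential bound.* For $h=2^{-j}$, define

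$$\omega_h(z)=\|z\|^{-n}\min\{1,(\|z\|/h)^k\},\qquad U_j=\int\omega_h(\varepsilon-e)\,\mu(de).$$

The measure $\mu$ has no atoms, because $\kappa<\infty$. Splitting the integral into dyadic shells gives

$$U_j\le C\Big(1+\sum_{l\ge0}a_l\min\{1,2^{k(j-l)}\}\Big).$$

Take $b=k/(k-\kappa')$. By (B.2), the terms with $l>bj$ sum to at most $CA_0$. Applying (B.3) to the remaining terms yields

$$j^{-1}\log^+U_j\to0\quad\text{in probability}.\tag{B.4}$$

*Step 3: Averaging over the design.* Given $\theta$, let $\bar\theta$ be uniform on $D_j$ and independent of $(X,\varepsilon)$. Conditionally on $\theta$, the vector $X(\bar\theta-\theta)$ has density

$$q(z)=h^{-k}\int_{D_j}(2\pi\|u-\theta\|^2)^{-n/2}\exp\Big(-\frac{\|z\|^2}{2\|u-\theta\|^2}\Big)du.$$

The integrand is at most $C\|z\|^{-n}$. Its integral over all of $\mathbb R^k$ equals $C\|z\|^{k-n}$, because $n>k$. Hence $q\le C\omega_h$.

For $s\le h/2$ and $w\neq0$, we also have

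$$s^{-n}\int_{B(w,s)}\omega_h(z)\,dz\le C\omega_h(w).$$

If $\|w\|\ge2s$, this follows from $\omega_h(z)\le2^n\omega_h(w)$ on the ball. If $\|w\|<2s$, the left side is at most $Ch^{-k}s^{k-n}\le C\omega_h(w)$. Consequently,

$$E\big[s^{-n}P_{D_j}(B(Y,s))\mid\theta,\varepsilon\big]=s^{-n}\int\!\!\int_{B(\varepsilon-e,s)}q(z)\,dz\,\mu(de)\le CU_j.$$

Let $f_j=\liminf_{s\to0}s^{-n}P_{D_j}(B(Y,s))$, with $s$ running through powers of 1/2. By Fatou's lemma and Markov's inequality, $\Pr(f_j>jCU_j)\le1/j$. Together with (B.4), this shows that $j^{-1}\log^+f_j\to0$ in probability.

*Step 4: Averaging over scales.* Given $X$, we have $P_{D_j}\le2^{jk}P_{D_0}$. Let

$$L_j=\frac{dP_{D_j}}{dP_{D_0}}(Y)\le2^{jk}.$$

We use the differentiation theorem for Radon measures (Mattila, 1995, Thm. 2.12). It states that ratios of ball masses have a finite limit almost everywhere with respect to the denominator measure, and that this limit is the density under absolute continuity.

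Thus $L_j$ is almost surely the limit of $P_{D_j}(B(Y,s))/P_{D_0}(B(Y,s))$. Taking Lebesgue measure as the numerator shows that $f_0>0$ almost surely. Hence $L_j\le f_j/\min(f_0,1)$, and $j^{-1}\log^+L_j\to0$ in probability. These variables are bounded by $k\log2$, so

$$E\log^+L_j=o(j).\tag{B.5}$$

Let $K_X(h)$ be the average of the $2^k$ Kullback–Leibler divergences of $P_{D'}$ from $P_D$, with $D$ and $D'$ as in the definition of $\tau(h)$. It does not depend on the position of $D$. Since $L_j=\prod_{i=1}^j(dP_{D_i}/dP_{D_{i-1}})(Y)$, we obtain

$$E\log L_j=\sum_{i=1}^jEK_X(2^{-i}).$$

The summands are nonnegative, so (B.5) gives $\liminf_iEK_X(2^{-i})=0$. By Fatou's lemma, $\liminf_iK_X(2^{-i})=0$ for almost every $X$. Pinsker's and Jensen's inequalities give $\tau(h)\le2^k(K_X(h)/2)^{1/2}$, which proves flatness. ∎

**Proof of Lemma 3.5.** By (4) and inner regularity, there are $m>k$ and a compact set $A\subset\mathbb R^m$ with $p=P^m(A)>0$ and $\dim_HA<m-k$.

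Let $X$ be an $m\times k$ standard normal matrix. The squared distance of a fixed unit vector from the range of $X$ has the Beta$((m-k)/2,k/2)$ law. The distance is therefore at most $s$ with probability at most $Cs^{m-k}$.

Fix $e\in\mathbb R^m$ and $\eta>0$. Cover $\{a\in A:\|a-e\|\ge\eta\}$ by balls centered in this set, with radii $s_i$ for which $\sum_is_i^{m-k}$ is arbitrarily small. The plane $e+\operatorname{range}X$ meets one of these balls with probability at most $C\sum_i(s_i/\eta)^{m-k}$. Hence it almost surely misses $A\setminus\{e\}$.

By Fubini's theorem, almost every $X$ has full rank and has this property for $P^m$-almost every $e$. For such an $X$, any $\theta$, and $Y=X\theta+\varepsilon$, it follows that almost surely

$$\{\vartheta:Y-X\vartheta\in A\}=\begin{cases}\{\theta\}&\text{if }\varepsilon\in A,\\ \varnothing&\text{if }\varepsilon\notin A.\end{cases}$$

Split the sample into $\lfloor n/m\rfloor$ disjoint blocks of $m$ consecutive observations, and form this compact set for each block. Let $\check\theta_n$ be the lexicographically smallest element of the first nonempty set, and let it be zero if all the sets are empty. This estimator is Borel measurable. It equals $\theta$ almost surely on the event that the error vector of some block lies in $A$. That event has probability $1-(1-p)^{\lfloor n/m\rfloor}$. ∎
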